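# STRONG CONVERGENCE OF BALL-RELAXED CQ ALGORITHMS WITHOUT ANCHORING FOR THE SPLIT FEASIBILITY PROBLEM WITH MULTIPLE SMOOTH OUTPUT CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the consistent problem of finding $x\in\bigcap_{i=1}^tC_i$ with $A_jx\in Q_j$, $j=1,\dots,r$, in Hilbert spaces, where all sets are sublevel sets of strongly convex functions that are bounded on bounded sets. Zhang and Qin proved strong convergence of two self-adaptive ball-relaxed CQ algorithms whose anchoring weights satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$ and whose inertial terms are $o(\alpha_n)$. We prove that the anchor is not needed when the functions defining the $Q_j$ have locally Lipschitz gradients. The same algorithms then converge strongly to a solution for every sequence $\alpha_n\to0$, including $\alpha_n\equiv0$, and for arbitrary inertial parameters below an explicit bound. No closed range, Slater, error bound or symmetry condition is imposed. An example shows that Lipschitz continuity of the gradients cannot be replaced by Hölder continuity of every order less than one.

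**Keywords.** Ball-relaxation; CQ algorithm; Inertial extrapolation; Split feasibility problem with multiple output sets; Strong convergence.

## 1. INTRODUCTION

Given a bounded linear operator $A:H\to H_1$ between real Hilbert spaces and closed convex sets $C\subset H$ and $Q\subset H_1$, the split feasibility problem (SFP) of Censor and Elfving [9] asks for a point $x^*$ with
$$x^*\in C,\qquad Ax^*\in Q. \tag{1.1}$$
The standard method for (1.1) is Byrne's CQ algorithm [7],
$$x_{n+1}=P_C\big(x_n-\tau A^*(I-P_Q)Ax_n\big),\qquad 0<\tau<2/\|A\|^2 .$$

When $C=\{c\le0\}$ and $Q=\{q\le0\}$, Yang [18] avoided the exact projections by linearizing $c$ and $q$. For strongly convex $c$ and $q$, Yu et al. [19] used quadratic minorants instead. Their sublevel sets are balls $C_n^b\supset C$ and $Q_n^b\supset Q$, and the resulting ball-relaxed iteration
$$x_{n+1}=P_{C_n^b}\big(x_n-\tau_n A^*(I-P_{Q_n^b})Ax_n\big) \tag{1.2}$$
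converges weakly.

Reich et al. [16] extended (1.1) to several output sets. We study the following form of their problem: find $x^*\in H$ with
$$x^*\in C_i=\{c_i\le0\},\quad A_jx^*\in Q_j=\{q_j\le 0\},\qquad i=1,\dots,t,\quad j=1,\dots,r. \tag{1.3}$$
Throughout, the operators $A_j:H\to H_j$ are bounded and linear, and the solution set $\Omega$ is nonempty. The functions $c_i:H\to\mathbb R$ and $q_j:H_j\to\mathbb R$ are strongly convex with constants $\nu_i$ and $\gamma_j$, and they are bounded on bounded sets.

Zhang and Qin [20] combined ball relaxations for (1.3) with the step-size of Ma and Liu [14], an inertial term $\theta_n(x_n-x_{n-1})$, and a Halpern anchor $u$ with weights $\alpha_n$. Their Theorems 3.3 and 3.7 give $x_n\to P_\Omega u$ provided that
$$\alpha_n\to0,\qquad \sum_{n}\alpha_n=\infty,\qquad \theta_n\|x_n-x_{n-1}\|=o(\alpha_n). \tag{1.4}$$
The last condition is known as an on-line rule. It has been removed for other strongly convergent SFP methods, for instance by Okeke et al. [15].

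The second condition in (1.4) is harder to remove, because projection methods without an anchor may converge only weakly. This was discovered by Hundal [11], and simpler examples were recently given by Bauschke and Tung [4]. The closest positive results that we know rest on regularity or on symmetry. Cegielski et al. [8] obtained norm convergence of CQ-type methods when $A$ has closed range and the sets and operators involved are boundedly regular. Following the theorem of Jones [12] on greedy approximation, Borodin and Kopecká treated remotest projections onto subspaces [5] and onto convex sets that are uniformly quasi-symmetric about a common point [6]. Neither type of hypothesis need hold for (1.3), even with quadratic data (Example 4.1).

In this paper, we prove the following for a scheme that contains both algorithms of [20] and the iteration (1.2) with a constant step-size.

1. If $q_1,\dots,q_r$ have locally Lipschitz gradients and the inertial parameters stay below an explicit bound, then $\alpha_n\to0$ alone gives strong convergence to a solution. The operators $A_j$ are arbitrary and the $c_i$ may be nonsmooth (Theorem 3.3 and Corollary 3.4).
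2. If also $\sum\alpha_n=\infty$, then no smoothness is needed and the limit is $P_\Omega u$. Our hypothesis on $\theta_n$ is weaker than the on-line rule, so both theorems of [20] are special cases.
3. The first statement is false for gradients that are only Hölder continuous of every order $s<1$ on bounded sets, already for (1.2) (Theorem 4.2).

The first and third statements are the main contributions. The main new tool is Lemma 2.7. It bounds the displacement of a sequence whose progress towards its own later terms is comparable to a product of two nonnegative matrices with a fixed inner dimension.

Section 2 collects the lemmas. Section 3 contains the algorithm and its convergence, and Section 4 contains the examples.

## 2. PRELIMINARIES

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $B(p,\varrho)$ for a closed ball, and $a^\pm=\max\{\pm a,0\}$. A convex function that is bounded on bounded sets is continuous and weakly lower semi-continuous. Its subdifferential is nonempty and bounded on bounded sets [2, Proposition 7.8], a property also used in the proofs of [20]. If $q$ is $\gamma$-strongly convex, then
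$$q(y')\ge q(y)+\langle\eta,y'-y\rangle+\tfrac\gamma2\|y'-y\|^2,\qquad \eta\in\partial q(y). \tag{2.1}$$

To treat all constraints alike, we put $N=r+t$ and, for $j=r+i$,
$$H_j=H,\quad A_j=I,\quad q_j=c_i,\quad \gamma_j=\nu_i,\quad Q_j=C_i .$$
The constraints that are active at every solution form the set
$$J=\{j\in\{1,\dots,N\}: q_j(A_jz)=0\ \text{for all } z\in\Omega\}.$$

**Lemma 2.1.** *For $j\in J$, the set $A_j\Omega$ is a single point $\bar y_j$. There are $z^\circ\in\Omega$ and $\varrho>0$ with $B(A_jz^\circ,\varrho)\subset Q_j$ for all $j\notin J$.*

*Proof.* If $z,z'\in\Omega$ and $A_jz\ne A_jz'$, then $q_j\circ A_j$ is negative at $(z+z')/2$, so $j\notin J$. For each $j\notin J$, choose a solution at which the $j$-th inequality is strict. At the average $z^\circ$ of these solutions all these inequalities are strict, and continuity gives $\varrho$. If every index belongs to $J$, any $z^\circ\in\Omega$ will do. □

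**Definition 2.2.** A convex function $q$ is *Lipschitz smooth at* $\bar y$ if there are $\bar\eta\in\partial q(\bar y)$ and $L>0$ such that
$$\|\eta-\bar\eta\|\le L\|y-\bar y\|\quad\text{for all } y \text{ near } \bar y \text{ and all } \eta\in\partial q(y). \tag{2.2}$$

If $\partial q$ is bounded on bounded sets, then (2.2) extends to any given bounded set after $L$ is enlarged.

**Lemma 2.3.** *Let $D$ be closed and convex, $B(p,\varrho)\subset D$ with $\varrho\ge0$, and $e=x-P_Dx$. Then*
$$\langle e,x-p\rangle\ge\|e\|^2+\varrho\|e\|,\qquad \|P_Dx-p\|^2\le\|x-p\|^2-\|e\|^2-2\varrho\|e\| .$$

*Proof.* For $e\ne0$, apply $\langle e,p'-P_Dx\rangle\le0$ to $p'=p+\varrho e/\|e\|\in D$. This gives the first inequality, and expanding $\|x-e-p\|^2$ gives the second. □

**Lemma 2.4.** *Let $\varphi(y)=\varphi(b)+\langle\zeta,y-b\rangle+\frac\gamma2\|y-b\|^2$ with $\gamma>0$, and let $D=\{\varphi\le0\}\neq\emptyset$. Then $e=b-P_Db$ equals $\mu\zeta$ for some $\mu\in[0,1/\gamma]$ with $\mu\varphi(b)\ge0$. Moreover, $\varphi(b)\le\|e\|\|\zeta\|$.*

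*Proof.* If $\varphi(b)\le0$, take $\mu=0$. Otherwise $P_Db$ lies on the segment from $b$ to the center $b-\zeta/\gamma$ of the ball $D$, and $0=\varphi(P_Db)\ge\varphi(b)-\langle\zeta,e\rangle$. □

The next two facts are standard.

**Lemma 2.5.** [3] *Let $0\le s_{n+1}\le\Phi_ns_n+\Psi_n$, where $\Phi_n\ge1$, $\Psi_n\ge0$, $\sum(\Phi_n-1)<\infty$ and $\sum\Psi_n<\infty$. Then $\{s_n\}$ converges.*

**Lemma 2.6.** [3] *If $\{\|x_n-z\|\}$ converges for every $z\in\Omega$ and all weak cluster points of $\{x_n\}$ lie in $\Omega$, then $\{x_n\}$ converges weakly to a point of $\Omega$.*

The conclusion of the following lemma is modeled on inequalities for products of linear projections due to Sakai [17] and Kirchheim et al. [13]. Here no linearity is assumed.

**Lemma 2.7.** *Fix $M\ge1$. For every integer $n\ge0$ there is a constant $G_n$, depending only on $n$ and $M$, with the following property. Let $p_0,\dots,p_m\in H$, $a_i,s_l\in[0,\infty)^n$ and $\xi_i\ge0$ satisfy, for $0\le i<l\le m$,*
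$$\|p_{i+1}-p_i\|^2\le\xi_i, \tag{2.3}$$
$$a_i\cdot s_l-\xi_i\le\|p_i-p_l\|^2-\|p_{i+1}-p_l\|^2\le M\,a_i\cdot s_l+\xi_i . \tag{2.4}$$
*Then $\|p_m-p_0\|^2\le G_n\sum_{i<m}\xi_i$.*

*Proof.* Write $d(i,k)=\|p_i-p_k\|$, $a[i,k)=\sum_{i\le h<k}a_h$ and $\xi[i,k)=\sum_{i\le h<k}\xi_h$. Summing (2.4) gives, for $i<k\le l$,
$$a[i,k)\cdot s_l-\xi[i,k)\le d(i,l)^2-d(k,l)^2\le M\,a[i,k)\cdot s_l+\xi[i,k). \tag{2.5}$$
Taking $i=0$ and $k=l=m$ shows that $G_0=1$ works. Let $n\ge1$ and suppose that $G_{n-1}$ exists. Put $D=d(0,m)$. We shall take $G_n\ge256$, so we may assume that $\xi[0,m)<D^2/256$. Then every step has length at most $D/16$.

Let $b$ be the first index with $d(0,b)\ge D/2$. Then $d(0,b)\le9D/16$, so $d(b,m)>D/8$. Let $b'$ be the largest index such that $d(b,l)\le D/8$ for all $l\in\mathcal I=\{b,\dots,b'\}$. Then $b'<m$ and
$$d(b,b')\ge D/16 . \tag{2.6}$$
For $l\in\mathcal I$ we have $3D/8\le d(0,l)\le11D/16$, and hence $D^2/8\le d(0,l)^2-d(b,l)^2\le D^2/2$. With $W=a[0,b)$, inequality (2.5) yields
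$$\frac{D^2}{16M}\le W\cdot s_l\le D^2,\qquad l\in\mathcal I .$$
Call the coordinate $j$ *large at* $l\in\mathcal I$ if $W_js_{l,j}\ge D^2/(16Mn)$. At each $l\in\mathcal I$ some coordinate is large. If $j$ is large at $l$, then
$$s_{l',j}\le16Mn\,s_{l,j}\qquad\text{for all } l'\in\mathcal I. \tag{2.7}$$

*Claim.* For $\ell=0,\dots,n$ there is $B_\ell$, depending only on $\ell,n,M$, such that $d(i,k)^2\le B_\ell\,\xi[i,k)$ whenever $i\le k$ lie in $\mathcal I$ and at most $\ell$ coordinates are large somewhere in $\{i,\dots,k\}$.

For $\ell=0$ there are no such intervals, and we take $B_0=0$. Let $\ell\ge1$. Choose a coordinate $j$ that is large somewhere in $\{i,\dots,k\}$, and let $l_0<\dots<l_h$ be all the indices of this interval at which it is large. Put $B=B_{\ell-1}+2$. Let $(i',k')$ be any of the pairs $(i,l_0)$, $(l_g,l_{g+1})$, $(l_h,k)$. Then
$$d(i',k')^2\le B\,\xi[i',k'). \tag{2.8}$$
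Indeed, this follows from (2.3) if $k'-i'\le1$. Otherwise at most $\ell-1$ coordinates are large in $\{i'+1,\dots,k'-1\}$. We apply the claim for $\ell-1$ there, apply (2.3) to the first and last steps, and use the Cauchy–Schwarz inequality.

By (2.5), the points $p_{l_0},\dots,p_{l_h}$ satisfy (2.4) with the data $a'_g=a[l_g,l_{g+1})$, $s'_g=s_{l_g}$ and $\xi'_g=\xi[l_g,l_{g+1})$. By (2.5) and (2.8), $a_g'\cdot s_{l_{g+1}}\le(B+1)\xi'_g$. Since $j$ is large at $l_{g+1}$, (2.7) gives
$$a'_{g,j}\,s_{l,j}\le16Mn(B+1)\xi_g'\qquad\text{for all } l\in\mathcal I .$$
We may therefore delete the coordinate $j$: these points satisfy (2.3) and (2.4) with $n-1$ coordinates and with $B'\xi'_g$ in place of $\xi'_g$, where $B'=1+16M^2n(B+1)\ge B$. Thus $d(l_0,l_h)^2\le G_{n-1}B'\xi[l_0,l_h)$. Together with (2.8) for the two end pairs and the Cauchy–Schwarz inequality, this proves the claim with $B_\ell=2B+G_{n-1}B'$.

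The claim for $\ell=n$ and (2.6) give $D^2\le256B_n\,\xi[0,m)$. Hence $G_n=256\max\{1,B_n\}$ works. □

## 3. ALGORITHMS AND THEIR CONVERGENCE

We first state one scheme that covers all the methods under consideration.

**Algorithm 3.1.** *Step 0. Take $x_0,x_1,u\in H$ and $n=1$. The parameters $\alpha_n,\theta_n\in[0,1]$ may depend on the iterates.*

*Step 1. Compute $\omega_n=x_n+\theta_n(x_n-x_{n-1})$ and choose $b_n\in\{x_n,\omega_n\}$.*

*Step 2. For $j=1,\dots,N$, choose $\eta_{j,n}\in\partial q_j(A_jb_n)$ and set*
$$\varphi_{j,n}(y)=q_j(A_jb_n)+\langle\eta_{j,n},y-A_jb_n\rangle+\tfrac{\gamma_j}2\|y-A_jb_n\|^2,\qquad Q_{j,n}=\{\varphi_{j,n}\le0\},$$
$$e_{j,n}=(I-P_{Q_{j,n}})A_j\omega_n,\qquad \Gamma_n=\max_j\|e_{j,n}\| .$$

*Step 3. Choose step-sizes $\lambda_{j,n}\ge0$ and compute*
$$g_n=\sum_{j=1}^N\lambda_{j,n}A_j^*e_{j,n},\qquad z_n=\omega_n-g_n .$$

*Step 4. Choose weights $\rho_{j,n}\ge0$, $j>r$, with sum one, and compute*
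$$y_n=\sum_{j>r}\rho_{j,n}P_{Q_{j,n}}z_n,\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)y_n .$$
*Increase $n$ by one and return to Step 1.*

By (2.1), $Q_j\subset Q_{j,n}$. We allow both choices of $b_n$ because the balls in [20] are defined at $x_n$, whereas the proof there uses them at $\omega_n$. Put
$$\Delta_n=\sum_{j=1}^N\lambda_{j,n}\|e_{j,n}\|^2,\qquad \Lambda_n=\sum_{j>r}\rho_{j,n}\|z_n-P_{Q_{j,n}}z_n\|^2 .$$
We require only the following property of the step-sizes: there are $\delta\in(0,1)$ and $\kappa>0$ such that, for all large $n$,
$$\max_j\lambda_{j,n}\le\kappa,\qquad \Gamma_n^2\le\kappa(\Delta_n+\Lambda_n),\qquad \|g_n\|^2\le2\delta\Delta_n . \tag{S}$$

To describe three rules with this property, let $d_{1,n}=\max_{j>r}\|e_{j,n}\|$ and $d_{2,n}=\max_{j\le r}\|e_{j,n}\|$, and let $L_{1,n},L_{2,n}$ be the corresponding sets of maximizing indices. For $k=1,2$, take $\delta_k\in(0,1)$, $\tau_{k,1}>0$, and sequences $\Phi_{k,n},\Psi_{k,n}$ as in Lemma 2.5. Unspecified $\lambda_{j,n}$ are zero, and a quotient with zero denominator is $+\infty$.

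**(R1)** Choose $k$ with $d_{k,n}=\Gamma_n$ and convex weights $\beta_{j,n}$, $j\in L_{k,n}$. Set $\lambda_{j,n}=\tau_{k,n}\beta_{j,n}$, $p_{k,n}=\sum_j\beta_{j,n}A_j^*e_{j,n}$ and
$$\tau_{k,n+1}=\min\{2\delta_kd_{k,n}^2/\|p_{k,n}\|^2,\ \Phi_{k,n}\tau_{k,n}+\Psi_{k,n}\}.$$
The step-size that is not used stays unchanged.

**(R2)** For each $k=1,2$, choose one $j\in L_{k,n}$. Set $\lambda_{j,n}=\tau_{k,n}$, $p_{k,n}=A_j^*e_{j,n}$ and
$$\tau_{k,n+1}=\min\{\delta_kd_{k,n}^2/\|p_{k,n}\|^2,\ \Phi_{k,n}\tau_{k,n}+\Psi_{k,n}\}.$$

**(R3)** For $t=r=1$ and $A_1\neq0$, set $\lambda_{1,n}=\tau\in(0,2/\|A_1\|^2)$.

Rules (R1) and (R2) give Algorithms 3.1 and 3.5 of [20]. Rule (R3) with $\alpha_n=\theta_n=0$ gives (1.2) with a constant step-size. The next proposition is essentially [20, Propositions 3.2 and 3.6].

**Proposition 3.2.** *Rules (R1) and (R2) satisfy (S) with any $\delta\in(\max\{\delta_1,\delta_2\},1)$. Rule (R3) satisfies (S) with $\delta=\tau\|A_1\|^2/2$.*

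*Proof.* Let $M_0=\max_j\|A_j\|$. Under (R1) and (R2), $\|p_{k,n}\|\le M_0d_{k,n}$, so $\tau_{k,n}\ge\min\{\tau_{k,1},\delta_k/M_0^2\}$ by induction. By Lemma 2.5, $\tau_{k,n}$ has a positive finite limit, and therefore $\tau_{k,n}/\tau_{k,n+1}\to1$. Under (R1),
$$\Delta_n=\tau_{k,n}\Gamma_n^2,\qquad \|g_n\|^2\le2\delta_k\frac{\tau_{k,n}}{\tau_{k,n+1}}\Delta_n .$$
Under (R2),
$$\Delta_n=\sum_k\tau_{k,n}d_{k,n}^2,\qquad \|g_n\|^2\le2\sum_k\tau_{k,n}^2\|p_{k,n}\|^2\le2\sum_k\delta_k\frac{\tau_{k,n}}{\tau_{k,n+1}}\tau_{k,n}d_{k,n}^2 .$$
Under (R3), $\Delta_n=\tau\|e_{1,n}\|^2$, $\|g_n\|^2\le\tau\|A_1\|^2\Delta_n$ and $\|e_{2,n}\|\le\|g_n\|+\Lambda_n^{1/2}$. In each case (S) follows. □

**Theorem 3.3.** *Let $\{x_n\}$ be generated by Algorithm 3.1 with step-sizes satisfying (S). Assume that*

*(i) $\alpha_n\to0$;*

*(ii) there are $\bar\theta\in[0,1)$ and nonnegative sequences $\varepsilon_n\to0$ and $\sigma_n$ with $\sum\sigma_n<\infty$ such that*
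$$\Theta:=\frac{\bar\theta(1+\bar\theta)}{(1-\bar\theta)^2}<1-\delta,\qquad (\theta_n-\bar\theta)^+\|x_n-x_{n-1}\|\le\varepsilon_n\alpha_n+\sigma_n .$$

*Then the following hold.*

*(a) If $\sum\alpha_n=\infty$, then $x_n\to P_\Omega u$.*

*(b) If $\sum\alpha_n<\infty$, then $\{x_n\}$ converges weakly to some $x^*\in\Omega$. The convergence is strong under either of the following conditions:*

*(H1) $q_j$ is Lipschitz smooth at $\bar y_j$ for every $j\in J$ with $j\le r$;*

*(H2) the operator $\mathcal Ax=(A_jx)_{j\in J}$ has closed range.*

*Proof.* All estimates are for sufficiently large indices. The letter $K$ denotes positive constants that do not depend on these indices and may change from line to line.

*Step 1. One-step estimates.* Fix $z\in\Omega$ and put $S_n=\|\omega_n-z\|^2-\|y_n-z\|^2$. By Lemma 2.3 and (S),
$$\langle g_n,\omega_n-z\rangle=\sum_j\lambda_{j,n}\langle e_{j,n},A_j(\omega_n-z)\rangle\ge\Delta_n\ge\frac{\|g_n\|^2}{2\delta},$$
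and every term of the sum is nonnegative. Hence
$$\|\omega_n-z\|^2-\|z_n-z\|^2=2\langle g_n,\omega_n-z\rangle-\|g_n\|^2\ge2(1-\delta)\langle g_n,\omega_n-z\rangle . \tag{3.1}$$
If $B(z,\varrho)\subset\bigcap_iC_i$ with $\varrho\ge0$, then Lemma 2.3 and convexity give
$$S_n\ge2(1-\delta)\sum_j\lambda_{j,n}\langle e_{j,n},A_j(\omega_n-z)\rangle+\Lambda_n+2\varrho\|z_n-y_n\| . \tag{3.2}$$
We have $\Lambda_n\ge\|z_n-y_n\|^2$ and $\|\omega_n-y_n\|^2\le\|g_n\|^2/\delta+\|z_n-y_n\|^2/(1-\delta)$. Thus (3.2) with $\varrho=0$ implies
$$S_n\ge(1-\delta)\|\omega_n-y_n\|^2,\qquad S_n\ge(1-\delta)\Gamma_n^2/\kappa . \tag{3.3}$$

*Step 2. An energy inequality.* Put $\vartheta_n=\min\{\theta_n,\bar\theta\}$ and
$$v_n=\vartheta_n(x_n-x_{n-1}),\quad \bar\omega_n=x_n+v_n,\quad \pi_n=\omega_n-\bar\omega_n,\quad F_n=\bar\omega_n-x_{n+1}.$$
By (i) and (ii), $\|\pi_n\|\le\varepsilon_n\alpha_n+\sigma_n\to0$. Also
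$$F_n=\omega_n-y_n-f_n,\qquad\text{where } f_n=\alpha_n(u-y_n)+\pi_n . \tag{3.4}$$
Following Attouch and Cabot [1], we use the weights
$$T_n=1+\sum_{k>n}\prod_{l=n+1}^k\vartheta_l=1+\vartheta_{n+1}T_{n+1}.$$
Since $\Theta<1$, we have $\bar\theta<1/3$. Hence $1\le T_n\le1/(1-\bar\theta)\le3/2$ and $(T_n-1)(2T_n-1)\le\Theta$. Define
$$w_n=x_n+T_nv_n,\qquad E_n=\|w_n-z\|^2+T_n^2\|v_n\|^2 .$$
From $T_{n+1}v_{n+1}=(T_n-1)(v_n-F_n)$ we obtain
$$w_{n+1}=w_n-T_nF_n . \tag{3.5}$$
Using these two relations and $w_n=\bar\omega_n+(T_n-1)v_n$, and expanding the squares, we find
$$\begin{aligned}E_{n+1}-E_n={}&T_n\Big[\|x_{n+1}-z\|^2-\|\bar\omega_n-z\|^2+(T_n-1)(2T_n-1)\|F_n\|^2\Big]\\&-(2T_n-1)\|v_n+(T_n-1)F_n\|^2 .\end{aligned} \tag{3.6}$$
The definition of $E_n$ also gives
$$\max\{\|x_n-z\|,\|\bar\omega_n-z\|\}\le2E_n^{1/2},\qquad E_n\le2\|\bar\omega_n-z\|^2+3\|v_n\|^2 . \tag{3.7}$$

Let $\chi_n=(\alpha_n^2+\|\pi_n\|)(1+E_n)$. Since $\|y_n-z\|\le\|\omega_n-z\|\le2E_n^{1/2}+1$, we have $\|f_n\|^2\le K\chi_n$ and
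$$\begin{aligned}\|x_{n+1}-z\|^2&\le(1-\alpha_n)\|y_n-z\|^2+2\alpha_n\langle u-z,x_{n+1}-z\rangle\\&\le(1-\alpha_n)\big(\|\bar\omega_n-z\|^2-S_n\big)+2\alpha_n\langle u-z,x_{n+1}-z\rangle+K\chi_n .\end{aligned}$$
Choose $\delta'\in(0,1)$ with $\Theta<\delta'(1-\delta)$. By (3.3), (3.4) and Young's inequality,
$$\Theta\|F_n\|^2\le\delta'S_n+K\chi_n,\qquad \|F_n\|^2\le K(S_n+\chi_n). \tag{3.8}$$
Put $\bar\alpha_n=T_n\alpha_n$. Substituting these estimates and (3.7) into (3.6) yields
$$\begin{aligned}E_{n+1}\le{}&(1-\tfrac12\bar\alpha_n)E_n+\tfrac32\bar\alpha_n\|v_n\|^2-(1-\delta'-\alpha_n)S_n-\|v_n+(T_n-1)F_n\|^2\\&+2\bar\alpha_n\langle u-z,x_{n+1}-z\rangle+K\chi_n .\end{aligned}$$
By (3.8), $\|v_n\|^2\le2\|v_n+(T_n-1)F_n\|^2+K(S_n+\chi_n)$. As $\alpha_n\to0$, there is therefore $c>0$ such that
$$E_{n+1}\le(1-\tfrac12\bar\alpha_n)E_n-c\,(S_n+\|v_n\|^2)+2\bar\alpha_n\langle u-z,x_{n+1}-z\rangle+K\chi_n . \tag{3.9}$$

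*Step 3. Boundedness and residuals.* Since $\|x_{n+1}-z\|\le\|u-z\|+2E_n^{1/2}+1$, we have $2\langle u-z,x_{n+1}-z\rangle\le E_n/8+K$. The last term of (3.9) is at most $(\bar\alpha_n/8+K\sigma_n)(1+E_n)$. So, for some constant $K_1$,
$$E_{n+1}\le(1-\tfrac14\bar\alpha_n)E_n+\tfrac14\bar\alpha_nK_1+K\sigma_n(1+E_n).$$
Thus $U_n=1+\max\{E_n,K_1\}$ satisfies $U_{n+1}\le(1+K\sigma_n)U_n$. It follows that $\{E_n\}$ is bounded, and so are all the iterates and subgradients. Set
$$R_n=\Gamma_n+\|v_n\|+\|\pi_n\|+\|F_n\|+1/n .$$
The points $\omega_n,b_n,w_n,x_{n+1},w_{n+1}$ all lie in $B(x_n,2R_n)$. By (3.3) and (3.8),
$$R_n^2\le K\big(S_n+\|v_n\|^2+\alpha_n^2+\|\pi_n\|+n^{-2}\big). \tag{3.10}$$
Let $\zeta_{j,n}=\nabla\varphi_{j,n}(A_j\omega_n)=\eta_{j,n}+\gamma_jA_j(\omega_n-b_n)$. By Lemma 2.4,
$$e_{j,n}=\mu_{j,n}\zeta_{j,n},\qquad 0\le\mu_{j,n}\le1/\gamma_j,\qquad \mu_{j,n}\varphi_{j,n}(A_j\omega_n)\ge0, \tag{3.11}$$
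and $\varphi_{j,n}(A_j\omega_n)\le\Gamma_n\|\zeta_{j,n}\|$. Expanding $\varphi_{j,n}$ at $A_j\omega_n$, we obtain
$$q_j(A_jb_n)=\varphi_{j,n}(A_jb_n)\le KR_n(\|\zeta_{j,n}\|+R_n)\le KR_n . \tag{3.12}$$
By weak lower semi-continuity, if $R_{n_k}\to0$, then all weak cluster points of $\{x_{n_k}\}$ and of $\{x_{n_k+1}\}$ lie in $\Omega$.

*Step 4. Proof of (a).* Take $z=P_\Omega u$ and $\epsilon>0$. There is $\epsilon'>0$ such that $R_n\le\epsilon'$ implies $\langle u-z,x_{n+1}-z\rangle\le\epsilon$. Otherwise Step 3 would produce $z'\in\Omega$ with $\langle u-z,z'-z\rangle\ge\epsilon$, which is impossible.

If instead $R_n>\epsilon'$ and $n$ is large, then $S_n+\|v_n\|^2$ is bounded away from zero by (3.10). In that case the negative term in (3.9) outweighs the inner product term. In both cases, for large $n$,
$$E_{n+1}-6\epsilon\le(1-\tfrac12\bar\alpha_n)(E_n-6\epsilon)+K\sigma_n .$$
Iterating from an index $m$ and using $\sum\bar\alpha_n=\infty$ gives $\limsup_n E_n\le6\epsilon+K\sum_{n\ge m}\sigma_n$. Letting $m\to\infty$ and then $\epsilon\to0$, we get $E_n\to0$. By (3.7), $x_n\to z$.

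*Step 5. Weak convergence in (b), and the case (H2).* From now on $\sum\alpha_n<\infty$. Then $\sum\|\pi_n\|<\infty$ and $\sum\|f_n\|<\infty$, and (3.9) gives
$$E_{n+1}\le E_n-c(S_n+\|v_n\|^2)+K(\alpha_n+\sigma_n).$$
Hence, for every $z\in\Omega$, the sequence $\{E_n\}$ converges and $\sum(S_n+\|v_n\|^2)<\infty$. By (3.10), $\sum R_n^2<\infty$. In particular $\{\|x_n-z\|\}$ converges, and Step 3 and Lemma 2.6 give $x_n\rightharpoonup x^*\in\Omega$.

For $j\in J$ and $\eta\in\partial q_j(\bar y_j)$, (2.1) and (3.12) yield
$$\tfrac{\gamma_j}2\|A_j(b_n-x^*)\|^2\le KR_n-\langle\eta,A_j(b_n-x^*)\rangle\to0 . \tag{3.13}$$
If $J$ contains an index $j>r$, then $A_j=I$ and $x_n\to x^*$. We may thus assume that $J\subset\{1,\dots,r\}$.

Apply (3.2) with $z^\circ$ and $\varrho$ from Lemma 2.1. It shows that $\sum_n\|z_n-y_n\|<\infty$ and that
$$h_{j,n}:=T_n\lambda_{j,n}\langle e_{j,n},A_j(\omega_n-z^\circ)\rangle\ge0\quad\text{satisfies}\quad\sum_nh_{j,n}<\infty$$
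for every $j$. For $j\notin J$, Lemma 2.3 gives $h_{j,n}\ge\varrho\lambda_{j,n}\|e_{j,n}\|$. Therefore (3.4), (3.5) and (3.11) imply
$$w_n-w_{n+1}=\sum_{j\in J}a_{j,n}A_j^*\zeta_{j,n}+o_n,\qquad \sum_n\|o_n\|<\infty, \tag{3.14}$$
where the numbers $a_{j,n}=T_n\lambda_{j,n}\mu_{j,n}\ge0$ are bounded. If $J=\emptyset$, then $\{w_n\}$ converges strongly and we are done.

Assume (H2) and let $V=\ker\mathcal A$. By (3.14), $\{P_Vw_n\}$ converges strongly. By (3.13), $\mathcal A(w_n-x^*)\to0$. Since $\mathcal A$ is bounded below on $V^\perp$, also $P_{V^\perp}(w_n-x^*)\to0$. Hence $x_n\to x^*$.

*Step 6. A two-sided estimate under (H1).* For $j\in J$, put
$$s_{j,l}=2\,q_j(A_jw_l)^-+\tfrac{\gamma_j}2\|A_jw_l-\bar y_j\|^2 .$$
We claim that there are $M\ge1$ and a summable sequence $\xi_k\ge0$ such that, for all large $k$ and $l$ with $R_l\le R_k$,
$$\sum_{j\in J}a_{j,k}s_{j,l}-\xi_k\le\|w_k-w_l\|^2-\|w_{k+1}-w_l\|^2\le M\sum_{j\in J}a_{j,k}s_{j,l}+\xi_k . \tag{3.15}$$
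No order between $k$ and $l$ is assumed. The middle expression equals
$$2\langle w_k-w_{k+1},\omega_k-w_l\rangle+\langle w_k-w_{k+1},w_k+w_{k+1}-2\omega_k\rangle .$$
By (3.14), it differs by at most $K(R_k^2+\|o_k\|)$ from
$$\sum_{j\in J}2a_{j,k}\langle\zeta_{j,k},A_j(\omega_k-w_l)\rangle . \tag{3.16}$$

Fix $j\in J$ and drop it from the notation. Let $\bar\eta$ and $L$ be such that (2.2) holds on a bounded set containing the images of all the iterates. Write
$$y=Aw_l,\qquad Y=\|y-\bar y\|,\qquad Z_n=\|A\omega_n-\bar y\|+R_n .$$
We have $0\ge\varphi_k(\bar y)=\varphi_k(A\omega_k)-\langle\zeta_k,A\omega_k-\bar y\rangle+\frac\gamma2\|A\omega_k-\bar y\|^2$. By (3.11), it follows that
$$h_k=a_k\langle\zeta_k,A\omega_k-\bar y\rangle\ge\tfrac\gamma2a_k\|A\omega_k-\bar y\|^2 .$$
Moreover $a_k\|\zeta_k\|=T_k\lambda_k\|e_k\|\le KR_k$. Therefore
$$a_kZ_k^2+a_kR_k\|\zeta_k\|\le K(h_k+R_k^2). \tag{3.17}$$
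By (2.2), $\|\zeta_n-\bar\eta\|\le KZ_n$, and so
$$|\langle\zeta_k-\bar\eta,y-\bar y\rangle|\le\tfrac\gamma8Y^2+KZ_k^2 . \tag{3.18}$$
Let $\eta\in\partial q(y)$. Since $q(\bar y)=0$, we have $q(y)\le\langle\eta,y-\bar y\rangle$. Thus (2.2) and (2.1) give
$$q(y)-LY^2\le\langle\bar\eta,y-\bar y\rangle\le q(y)-\tfrac\gamma2Y^2 . \tag{3.19}$$

Next, $q(y)\le q(Ab_l)+\langle\eta,A(w_l-b_l)\rangle$. Here $\|\eta\|\le\|\bar\eta\|+LY$, and $\|\zeta_l\|\le\|\bar\eta\|+K(Y+R_l)$. By (3.12), $q(y)\le KR_l(\|\bar\eta\|+Y+R_l)$. Now we use $R_l\le R_k\le Z_k$ and $\|\bar\eta\|\le\|\zeta_k\|+KZ_k$ to obtain
$$q(y)^+\le KR_k\|\zeta_k\|+KZ_k^2+\tfrac\gamma8Y^2 . \tag{3.20}$$

The $j$-th term of (3.16) is
$$2h_k-2a_k\langle\bar\eta,y-\bar y\rangle-2a_k\langle\zeta_k-\bar\eta,y-\bar y\rangle .$$
By (3.17)–(3.20), it is at least
$$a_k\big(2q(y)^-+\tfrac\gamma2Y^2\big)-K(h_k+R_k^2)$$
and at most
$$a_k\big(2q(y)^-+(2L+\tfrac\gamma4)Y^2\big)+K(h_k+R_k^2).$$
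Summing over $j\in J$ proves (3.15) with $M=1+4\max_jL_j/\gamma_j$ and $\xi_k=K\big(R_k^2+\|o_k\|+\sum_{j\in J}h_{j,k}\big)$.

*Step 7. Strong convergence under (H1).* As in Jones [12], we compare the iterates with those of smallest residual so far. Choose $n_0$ so large that (3.15) applies to $k,l\ge n_0$. Let $n_{i+1}$ be the first $n>n_i$ with $R_n\le R_{n_i}$. It exists because $0<R_n\to0$. If $n_i\le k<n_{i+1}$ and $l\ge i$, then $R_{n_l}\le R_{n_i}\le R_k$, so (3.15) holds for the pair $(k,n_l)$. Put
$$p_i=w_{n_i},\qquad \hat\xi_i=\sum_{n_i\le k<n_{i+1}}\xi_k,\qquad \hat a_i=\Big(\sum_{n_i\le k<n_{i+1}}a_{j,k}\Big)_{j\in J},\qquad \hat s_l=(s_{j,n_l})_{j\in J}.$$
Summing the left inequality of (3.15) for the pairs $(k,n_i)$ gives
$$\|w_n-p_i\|^2\le\hat\xi_i,\qquad n_i\le n\le n_{i+1}. \tag{3.21}$$
In particular, (2.3) holds for these data. Summing (3.15) for the pairs $(k,n_l)$ with $l>i$ gives (2.4). Lemma 2.7, applied to $p_i,\dots,p_l$, now yields
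$$\|p_l-p_i\|^2\le G_{|J|}\sum_{k\ge n_i}\xi_k,\qquad l>i .$$
Thus $\{p_i\}$ is a Cauchy sequence, and by (3.21) so is $\{w_n\}$. Since $\|x_n-w_n\|\le2R_n\to0$, we conclude that $x_n\to x^*$. □

**Corollary 3.4.** *Let $q_1,\dots,q_r$ have locally Lipschitz gradients. Let (S) hold, and let $0\le\theta_n\le\bar\theta<1$ with $\bar\theta(1+\bar\theta)<(1-\delta)(1-\bar\theta)^2$. If $\alpha_n\to0$, then Algorithm 3.1 converges strongly to a solution of (1.3). If $u\notin\Omega$, the condition $\alpha_n\to0$ is also necessary for this.*

*Proof.* Conditions (ii) and (H1) hold, so Theorem 3.3 gives sufficiency. Conversely, let $x_n\to z\in\Omega$. Then $\omega_n\to z$, and $y_n\to z$ by (3.3). Hence $\alpha_n\|u-y_n\|=\|x_{n+1}-y_n\|\to0$, while $\|u-y_n\|\to\|u-z\|>0$. □

**Remark 3.5.** Under (1.4), condition (ii) holds with $\bar\theta=0$. Thus Theorem 3.3(a) contains Theorems 3.3 and 3.7 of [20]. It also admits inertia that does not vanish. For example, under (R1) or (R2) with $\delta_1,\delta_2\le0.4$, every sequence $\{\theta_n\}\subset[0,1/4]$ is allowed. The bound on $\bar\theta$ has the form familiar from the weak convergence theory of inertial methods [1], and we do not claim that it is optimal.

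**Remark 3.6.** The cases settled in Step 5 follow the classical arguments based on uniform convexity, interior points and closed ranges [2, 8, 10]. The new case is (H1). In part (b) the limit is not asserted to be $P_\Omega u$. Indeed, for $\alpha_n\equiv0$ the iterates do not depend on $u$.

## 4. EXAMPLES

The first example shows that (H1) implies neither regularity nor symmetry.

**Example 4.1.** Let $H=H_1=\ell^2$, $H_2=\mathbb R$, $c_1(x)=\|x\|^2-4$, and
$$A_1x=(x_k/k)_{k\ge1},\quad q_1(y)=\|y\|^2,\qquad A_2x=\sum_{k\ge1}x_k/k,\quad q_2(y)=y^2+y .$$
Then $\Omega=\{0\}$, there is no Slater point, and $\mathcal A=(A_1,A_2)$ does not have closed range. Along the unit vectors all constraint violations tend to zero, while the distance to $\Omega$ equals one. So no error bound holds. Finally, the only solution lies on the boundary of the slab $A_2^{-1}Q_2$, which is therefore not quasi-symmetric about it. Nevertheless, Corollary 3.4 gives strong convergence with $\alpha_n\equiv0$.

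We now show that the smoothness assumption is sharp on the Hölder scale. The idea of turning the iterates slowly through successive coordinate planes is due to Hundal [11]. Here this motion has to be produced by a strongly convex function whose gradient is almost Lipschitz.

**Theorem 4.2.** *There are separable Hilbert spaces $H,H_1$, a ball $C\subset H$, a compact operator $A:H\to H_1$ and a $1$-strongly convex differentiable function $q:H_1\to\mathbb R$ with the following properties.*

*(1) $\nabla q-I$ is bounded and is Hölder continuous of every order $s\in(0,1)$.*

*(2) $Q=\{q\le0\}$ has nonempty interior, and $\Omega=\{0\}$.*

*(3) For every constant step-size $\tau\in(0,2/\|A\|^2)$ there is a starting point for which (1.2) satisfies $x_n\rightharpoonup0$ and $\|x_n\|\ge1/2$ for all $n$.*

*Proof.* *Step 1. The data.* Let $f_0,f_1,\dots$ be an orthonormal basis of $H_1$, let $H$ be the closed span of $f_1,f_2,\dots$, and let $c(x)=\|x\|^2-4$. For $m\ge1$, put $M_m=2m^2$ and $\psi_m=\pi/(2M_m)$. Number the pairs $(m,i)$, $0\le i<M_m$, lexicographically by $k=1,2,\dots$, and say that $k=(m,i)$ belongs to block $m$. Define the unit vectors
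$$p_k=\cos(i\psi_m)f_m+\sin(i\psi_m)f_{m+1},\qquad v_k=-\sin(i\psi_m)f_m+\cos(i\psi_m)f_{m+1}.$$
Then $p_k\rightharpoonup0$, and
$$p_{k+1}=\cos\psi_m\,p_k+\sin\psi_m\,v_k,\qquad \langle v_k,p_l\rangle\ge0\quad(l\ge k). \tag{4.1}$$
Indeed, the inner product is $\sin((i'-i)\psi_m)$ for $l=(m,i')$, it is $\cos(i\psi_m)\cos(i'\psi_{m+1})$ for $l=(m+1,i')$, and it is zero for later blocks.

Let $\epsilon_1=1$ and $\epsilon_{k+1}=\epsilon_k/M_m^2$ for $k$ in block $m$. Let $W_m$ be the first weight $\epsilon_k$ of block $m$. Define the compact injective operator $A$ by $Af_m=W_{m+1}^{1/2}f_m$. Then $\tilde v_k=A^{-1}v_k$ satisfies $\|\tilde v_k\|\le W_{m+2}^{-1/2}$ in block $m$.

Let $h:\mathbb R\to\mathbb R$ be the convex function with $h(0)=0$ and $h'(a)=\max\{-1,\min\{a,0\}\}$. Then $0\le h(a)\le(a^-)^2/2$, with equality on the right for $a\ge-1$. Also $|h'(a)-h'(a')|\le|a-a'|^s$ for $0<s<1$. Set
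$$q(y)=\tfrac12\|y\|^2-\langle f_0,y\rangle+\sum_k\epsilon_kh(\langle\tilde v_k,y\rangle).$$
The numbers $\ell_m=\log(1/W_m)=\sum_{m'<m}2M_{m'}\log M_{m'}$ grow at least cubically, and $\ell_{m+2}-\ell_m=O(m^2\log m)$. Hence $\ell_{m+2}/\ell_m\to1$, and for $0\le s<1$,
$$\sum_k\epsilon_k\|\tilde v_k\|^{1+s}\le2\sum_m\exp\Big(-\ell_m+\frac{1+s}2\ell_{m+2}\Big)<\infty .$$
So $q$ is finite and $1$-strongly convex, it can be differentiated term by term, and (1) holds. Furthermore $q(f_0)=-1/2$, and
$$G(x):=q(Ax)=\tfrac12\|Ax\|^2+\sum_k\epsilon_kh(\langle v_k,x\rangle)$$
is positive for $x\ne0$. This proves (2).

Let $R>0$ and let $k$ belong to block $m$. By (4.1), the terms with index $l\le k$ vanish at $Rp_k$. Also $\|Ap_k\|^2\le W_{m+1}\le\epsilon_{k+1}$. Hence
$$0<G(Rp_k)\le\tfrac{R^2}2\Big(\epsilon_{k+1}+\sum_{l>k}\epsilon_l\Big)\le2R^2\epsilon_k/M_m^2 . \tag{4.2}$$

*Step 2. The iterates.* Put $\delta=\tau\|A\|^2/2$ and $R=2/(1-\delta)$. Choose $m_0$ with
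$$(\pi^2/8+\pi R)\sum_{m\ge m_0}1/M_m\le1/4 . \tag{4.3}$$
Let $k_0$ be the first index of block $m_0$, and start from $x_1=p_{k_0}$. Under (R3), inequality (3.1) holds for every $n$. It shows inductively that $x_n-g_n$ lies in the unit ball, so the projection onto $C_n^b\supset C$ does nothing. Thus
$$x_{n+1}=x_n-g_n,\qquad 0\le2(1-\delta)\langle g_n,x_n\rangle\le\|x_n\|^2-\|x_{n+1}\|^2 .$$
By Theorem 3.3(b) and (3.12), $x_n\rightharpoonup0$ and $G(x_n)\to0$.

By (3.11), $g_n$ is a nonnegative multiple of $\nabla G(x_n)$. If $G(x_n)\ge G(Rp_k)$, convexity gives $\langle g_n,Rp_k-x_n\rangle\le0$, and therefore
$$\langle x_{n+1},p_k\rangle\ge\langle x_n,p_k\rangle-\tfrac14\big(\|x_n\|^2-\|x_{n+1}\|^2\big). \tag{4.4}$$
Put $n_{k_0-1}=1$. For $k\ge k_0$, let $n_k$ be the first $n\ge n_{k-1}$ with $G(x_n)\le G(Rp_k)$. Summing (4.4) gives
$$\langle x_{n_k},p_k\rangle\ge\langle x_{n_{k-1}},p_k\rangle-\tfrac14\big(\|x_{n_{k-1}}\|^2-\|x_{n_k}\|^2\big). \tag{4.5}$$
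By (4.2), $h(\langle v_k,x_{n_k}\rangle)\le2R^2/M_m^2$. As $\|x_{n_k}\|\le1$, this means that $\langle v_k,x_{n_k}\rangle\ge-2R/M_m$. By (4.1),
$$\langle x_{n_k},p_{k+1}\rangle\ge\langle x_{n_k},p_k\rangle-\frac{\psi_m^2}2-\frac{2R\psi_m}{M_m}=\langle x_{n_k},p_k\rangle-\frac{\pi^2/8+\pi R}{M_m^2}. \tag{4.6}$$

Start from $\langle x_1,p_{k_0}\rangle=1$ and apply (4.5) and (4.6) alternately. The losses in (4.5) telescope to at most $1/4$. The losses in (4.6) add up to at most $1/4$ by (4.3). Hence $\langle x_{n_k},p_k\rangle\ge1/2$ for all $k\ge k_0$. Since $p_k\rightharpoonup0$, this forces $n_k\to\infty$. As $\{\|x_n\|\}$ is nonincreasing, $\|x_n\|\ge1/2$ for all $n$. □

**Remark 4.3.** Rule (R1) with $\tau_{2,1}=\tau$, $\delta_2=\tau\|A\|^2/2$, $\Phi_{2,n}\equiv1$, $\Psi_{2,n}\equiv0$ and $\alpha_n=\theta_n=0$ generates the same sequence. So the condition $\sum\alpha_n=\infty$ cannot be deleted from [20, Theorem 3.3] without an additional assumption, even if one asks only for strong convergence to some solution.
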